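# Event-Study Effects of Treatment Paths That React to the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** To make their event-study effects interpretable, de Chaisemartin and D'Haultfœuille condition on the treatment path that groups follow after their first switch. We ask what can be learned about those effects when that path reacts to past outcomes. We restrict neither the treatment effects nor the reaction rule. We assume that switchers cannot foresee the shocks to their status-quo outcome, and that those shocks are as volatile as non-switchers'. We obtain the identified set in closed form, in any design. With Gaussian shocks, its half-width lies between once and twice an explicit area, and both constants are optimal. For a single path, sequential trimming yields sharp bounds, whatever the distribution of the shocks.

## 1 Introduction

Consider a panel of groups whose treatment can rise and fall, and whose outcome can depend on lagged treatments. De Chaisemartin and D'Haultfœuille (2020, hereafter dCDH) compare groups that change treatment for the first time to groups with the same baseline treatment that have not changed yet. This estimates the difference, $\ell$ periods later, between switchers' outcome and the status-quo outcome they would have had by keeping their baseline treatment.

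That effect mixes many treatment paths, so dCDH refine it in two ways. They drop switchers whose treatment has been both above and below its baseline, which rules out sign reversals. They also suggest reporting effects path by path. Both refinements select switchers on what they did *after* their first switch. This is harmless under their parallel-trends assumption, which conditions on the entire path. But reforms are often extended or repealed in view of how the outcome has evolved. Then, even if the first switch is randomized, the groups that stay on a path have unusual counterfactual trends. Dropping crossing groups can then create a sign reversal, with all placebos equal to zero.

In this paper, we ask what the data say about those refined effects when treatment changes react to the outcome. Two facts limit the selection bias. Non-switchers reveal how large and how persistent status-quo shocks are. And a treatment change can only react to shocks that have already occurred. The answer therefore depends on two identified sequences. The first is $V_k$, the variance of the part of the counterfactual that has been realized $k$ periods into the event window. The second measures how uncertain it still is, at that date, whether a switcher will belong to the subpopulation of interest.

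Our first result only restricts the shocks' means and variances. Uncertainty is then measured by a residual variance $R_k$. We derive the exact identified set of the whole event-study curve. At each horizon, its half-width can be read off the greatest convex minorant of the points $(V_k,R_k)$.

Our second and main result assumes that shocks are Gaussian. Let $A$ be any subpopulation of switchers, let $\pi_k$ be the probability of belonging to $A$ given the history at date $k$, and let $I=\phi\circ\Phi^{-1}$ be the normal density evaluated at the normal quantile. The half-width $B$ of the identified set satisfies

$$Q\le B\le 2Q,\qquad Q=\frac1{P(A)}\sum_k\left(\sqrt{V_k}-\sqrt{V_{k-1}}\right)E[I(\pi_{k-1})].$$

This holds for any design, horizon and serial correlation, and neither constant can be improved. The difficult inequality is the first one, as it asserts that a sufficiently harmful reaction rule exists in every design. We derive it from Gaussian isoperimetry.

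Third, when $A$ is a single path, we find the sharp bounds for any distribution of the shocks. They trim the counterfactual distribution period by period, at the rates at which switchers leave the path.

Finally, we study long horizons. When switchers leave a path at a steady rate, standard trimming bounds widen at least like $\sqrt\ell$. With Gaussian shocks and a decreasing impulse response, the sharp bounds remain bounded if and only if that response is summable.

Section 2 presents the model and Section 3 the bounds. Section 4 returns to the estimators currently in use, and Section 5 treats long horizons. Proofs are in the Appendix.

### Related literature

Chamberlain (2022) shows that feedback from outcomes to treatments can prevent the identification of average effects. Bonhomme (2026) reviews the ensuing literature, and Ghanem, Sant'Anna and Wüthrich (2022) study which selection rules are compatible with parallel trends. The closest bounds are those of W. Lee (2026), for linear models with time-invariant random coefficients. His closed-form bounds need not be sharp. Here, effects vary freely across groups, periods and paths, and the information comes from non-switchers instead.

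Botosaru and Liu (2026) obtain point identification in a dynamic panel model with homogeneous feedback. Shahn et al. (2022) and Dukes et al. (2026) obtain it by imposing parallel trends after every treatment history. Their parameters do not condition on treatment changes that follow the one being evaluated. The parameters below do, as in principal stratification (Frangakis and Rubin, 2002).

If one ignores timing, our bounds reduce to a Cauchy–Schwarz bound, of the kind used in sensitivity analyses (see Wang et al., 2026), and to the trimming bounds of Horowitz and Manski (1995) and D. Lee (2009). Our contribution is to determine how much timing adds.

Mathematically, our problem is one of causal optimal transport (Backhoff et al., 2017; Acciaio, Backhoff-Veraguas and Zalashko, 2020). Explicit solutions exist for bicausal transport between two Gaussian processes (see Gunasingam and Wong, 2026). Here, one process is arbitrary and causality is one-sided, and we know of no earlier version of Theorem 2. Its proof uses Bobkov's (1997) inequality, in a local form due to Bakry and Ledoux (1996). The function $I$ also appears in a related martingale problem of Mertens and Zamir (1977). The nested inequalities in Theorem 1 resemble Lance's (1969) criterion for triangular interpolation. The barrier rule in Theorem 3 is familiar from optimal stopping with a prescribed law (Beiglböck et al., 2018), and its proof adapts a stochastic-order argument used for the inverse first-passage problem (Klump and Kolb, 2023).

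## 2 Setup, design, and identifying assumptions

### 2.1 Setup

**Data.** We observe $G$ i.i.d. groups. Group $g$ has treatment $D_{g,t}$ and square-integrable outcome $Y_{g,t}$ at period $t$. Its treatment first changes at $F_g$.

**Assumption 1** *(No anticipation) The period-$t$ potential outcome depends only on the treatments up to $t$. We write it $Y_{g,t}(d_1,\dots,d_t)$.*

**Event time.** Fix a baseline treatment $d$, a date $F\ge2$ and a horizon $L$. *Switchers* are the groups with $D_{g,1}=d$ and $F_g=F$. For $k=1,\dots,L$, we drop the index $g$ and let

$$D_k=D_{g,F-1+k},\qquad Y_k=Y_{g,F-1+k}-Y_{g,F-1},\qquad U_k=Y_{g,F-1+k}(d,\dots,d)-Y_{g,F-1}.$$

Thus $Y_k-U_k$ is the actual-versus-status-quo effect of dCDH. Let $D$, $Y$ and $U$ stack these variables. Let $X$ be a vector of outcome changes or levels dated before $F$, and let $O=(X,D,Y)$.

### 2.2 Design

The *stayers at $k$* are the groups with $D_{g,1}=d$ and $F_g>F-1+k$. For them, $U_1,\dots,U_k$ are observed.

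**Design Restriction 1** *Switchers and stayers at $L$ have positive probability. For each $k$, the linear regression of $U_k$ on $(1,X,U_1,\dots,U_{k-1})$ among stayers at $k$ is well defined and has residual variance $\sigma_k^2>0$.*

We maintain this restriction throughout. It leaves switchers' paths unrestricted.

**Status-quo shocks.** Let $h_k$ be the fitted function in that regression, and $\nu_k$ the distribution of its standardized residual. Switchers' unobserved shocks are

$$\varepsilon_k=\big(U_k-h_k(X,U_1,\dots,U_{k-1})\big)/\sigma_k .$$

Solving recursively gives

$$U=m(X)+\Lambda\varepsilon, \tag{1}$$

where the affine function $m$ and the lower-triangular matrix $\Lambda$ are identified. From now on, probabilities and expectations are taken among switchers.

### 2.3 Identifying assumptions

**Histories.** Let $\mathcal G_0\subset\dots\subset\mathcal G_L=\sigma(O)$ be $\sigma$-fields generated by observed random vectors. $\mathcal G_k$ collects what is determined before $\varepsilon_{k+1}$ is realized. There are two leading choices for $k<L$:

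- the *treatment history*, $\mathcal G_k=\sigma(D_1,\dots,D_{k+1})$;
- the *full history*, $\mathcal G_k=\sigma(X,D_1,\dots,D_{k+1},Y_1,\dots,Y_k)$.

**Assumption 2** *(No foresight, equal volatility) $E[\varepsilon_k|\mathcal G_{k-1}]=0$ for all $k$, and $E[\varepsilon\varepsilon']$ is the identity matrix.*

**Assumption 3** *(No foresight, equal distributions) For all $k$, $\varepsilon_k$ has distribution $\nu_k$ and is independent of $(\mathcal G_{k-1},\varepsilon_1,\dots,\varepsilon_{k-1})$.*

Assumption 3 implies Assumption 2. With the treatment history, it holds if the status-quo outcome follows a linear autoregression whose innovations are independent of its past and of past and current treatments. Every treatment change, including the first, may then react to past outcomes and to the group's own treatment effects. Advance information on shocks is excluded; Section 3.6 relaxes this.

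**Comparison with parallel trends.** Use the treatment history, and let $X$ contain only outcome changes. The parallel-trends assumption of dCDH implies that the mean of $(X,U)$ is the same on every path starting at $d$. Then $E[\varepsilon|D]=0$, which is stronger than the first part of Assumption 2. The second part is an additional requirement. It holds if the mean and variance of $(X,U)$ do not depend on $F_g$, given the baseline treatment.

## 3 Target parameters and bounds

### 3.1 Weighted actual-versus-status-quo effects

**Definition.** For a square-integrable function $w$ of $O$, let $\theta=E[w(Y-U)]\in\mathbb R^L$. Its coordinate $\theta_\ell$ is an event-study effect at horizon $\ell$. The choice $w=1$ gives the average effect across all switchers. The choice $w=1_A/P(A)$ gives a path-specific effect if $A=\{D=\boldsymbol d\}$, and the no-crossing effect if $A$ is the event that the treatment stays on one side of $d$.

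**The unidentified component.** By (1),

$$\theta=\beta-\Lambda\mu,\qquad \beta=E[w(Y-m(X))],\qquad \mu=E[w\varepsilon].$$

Only $\mu$ is not identified. Fix $\ell$, let $a'$ be row $\ell$ of $\Lambda$, and let

$$V_k=a_1^2+\dots+a_k^2,\qquad V_0=0.$$

Then $\theta_\ell=\beta_\ell-a'\mu$. The results hold for any $a\in\mathbb R^L$, so they also cover sums and differences of effects across horizons.

### 3.2 The identified set under equal volatility

For any sequence $R_0\ge\dots\ge R_L=0$, let

$$\mathcal E(R)=\Big\{\mu\in\mathbb R^L:\ \sum_{j>k}\mu_j^2\le R_k\ \text{ for all }k\ge 0\Big\},\qquad H(a,R)=\max_{\mu\in\mathcal E(R)}a'\mu .$$

**Lemma 1** *Let $\check R$ be the greatest convex function on $[0,V_L]$ such that $\check R(V_k)\le R_k$ for all $k$. Then*

$$H(a,R)=\int_0^{V_L}\sqrt{-\check R'(v)}\,dv .$$

To compute $H$, one draws the lower convex hull of the points $(V_k,R_k)$, and adds up $\sqrt{\text{run}\times\text{drop}}$ over its edges.

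**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $R_k=E[\operatorname{Var}(w|\mathcal G_k)]$. The identified set of $\theta$ is $\beta-\Lambda\,\mathcal E(R)$, and that of $\theta_\ell$ is*

$$[\beta_\ell-H(a,R),\ \beta_\ell+H(a,R)].$$

*These sets are unchanged if one also assumes $E[\varepsilon_k|\mathcal G_{k-1},\varepsilon_1,\dots,\varepsilon_{k-1}]=0$ for all $k$.*

**Interpretation.** $\theta_\ell$ is point identified if and only if $V_k=R_k=0$ for some $k$: the weight must be settled before any relevant shock occurs. This is the case for $w=1$, so the effect across all switchers survives feedback. Outside of that case, the volatility condition is indispensable. Without it, one could multiply the extremal shocks by any constant, and the identified set would be $\mathbb R$.

Using the full history lowers $R_k$. If early outcomes already predict who will leave a path, later shocks have less room to affect exits, and the bounds tighten.

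### 3.3 The identified set with Gaussian shocks

The worst case in Theorem 1 may concentrate a shock's variance on a few groups. Assumption 3 prevents this. Let $w=1_A/p$, with $p=P(A)>0$, and define

$$\pi_k=P(A|\mathcal G_k),\qquad \gamma_k=\frac{E[I(\pi_k)]}{p},\qquad Q=\sum_{k=1}^L\left(\sqrt{V_k}-\sqrt{V_{k-1}}\right)\gamma_{k-1},$$

with $I(0)=I(1)=0$. As $I$ is concave, $\gamma_0\ge\dots\ge\gamma_L=0$. $Q$ is the area under the staircase that plots $\gamma$ against $\sqrt V$. Let $\gamma^2=(\gamma_k^2)_k$.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold, with $\nu_k=\mathcal N(0,1)$ for all $k$.*

1. *The identified set of $\theta_\ell$ is an interval $[\beta_\ell-B,\beta_\ell+B]$, and*
$$Q\ \le\ B\ \le\ H(a,\gamma^2)\ \le\ 2Q .$$
2. *The identified set of $\mu$ contains $\frac12\mathcal E(\gamma^2)$ and is contained in $\mathcal E(\gamma^2)$.*
3. *$B=Q$ whenever a single $a_k$ is nonzero. There are designs where $B=H(a,\gamma^2)$ for all $a$, and in those designs $B/Q$ can be arbitrarily close to 2.*

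**Interpretation.** One can use the formula in Lemma 1 again, with $\gamma_k^2$ in place of $R_k$. The resulting interval is always valid, sometimes sharp, and never more than twice too wide. Computing $B$ itself means optimizing over all reaction rules that reproduce the distribution of paths, whose number can grow exponentially with $L$. Up to a factor of two, the $L$ numbers $\gamma_k$ contain everything that matters about the design. We do not have an exact formula for $B$ in general.

The inequality $B\ge Q$ is an impossibility result. If $|\beta_\ell|<Q$, no method can sign the effect under those assumptions, whatever the sample size.

### 3.4 Path-specific effects

Let $A=\{D=\boldsymbol d\}$ and $w=1_A/P(A)$. For $0\le k<L$, let $A_k$ be the event that $D_1,\dots,D_{k+1}$ agree with $\boldsymbol d$. For $k\ge1$, let $r_k=P(A_k|A_{k-1})$ be the rate at which switchers remain on the path.

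**Sequential trimming.** Start from a point mass at zero. For $k=1,\dots,L-1$, add an independent draw of $a_k\varepsilon_k$, with $\varepsilon_k\sim\nu_k$. Then keep the top fraction $r_k$ of the resulting distribution, and renormalize. Let $B^+(a)$ be the mean of the final distribution.

**Theorem 3** *Suppose that Assumptions 1 and 3 hold, with the treatment history. The identified set of $\theta_\ell$ is $[\beta_\ell-B^+(a),\ \beta_\ell+B^+(-a)]$.*

The most harmful rule is thus myopic: at each date, the groups with the lowest (or highest) counterfactual forecast leave the path. The bounds remain valid, though not necessarily sharp, for any decreasing events $A_k\in\mathcal G_k$ with $A_{L-1}=A$. An example is the event of not having crossed yet.

### 3.5 Inference

Use the treatment history. Suppose that $D$ has finite support, and that $w=1_A/P(A)$ with $A$ determined by $D$. Let $R$ be either the sequence in Theorem 1 or $\gamma^2$. Let $\widehat\beta_\ell$ and $\widehat H$ be the sample analogues of $\beta_\ell$ and $H(a,R)$.

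**Proposition 1** *Suppose that outcomes have finite fourth moments, that $R_0>\dots>R_n=0$ for some $n\ge1$, and that $a_1,\dots,a_n$ are nonzero. Then $\sqrt G(\widehat\beta_\ell-\beta_\ell,\widehat H-H)$ is asymptotically centered normal, and the delta-method estimator of its variance is consistent.*

Moving each estimated endpoint outward by $z_{1-\alpha/2}$ standard errors therefore yields an asymptotically valid confidence interval. Collinear points on the convex hull do not invalidate it.

### 3.6 Extensions

**Several cohorts.** Cohorts $(d,F)$ are disjoint, and the assumptions do not link their unobserved shocks. The sharp bounds on an average across cohorts are thus the averages of the sharp bounds. dCDH also multiply effects by the sign $S$ of the first switch. Theorem 1 allows this. So does Theorem 2, with either leading history, because $S\varepsilon$ satisfies its assumptions if and only if $\varepsilon$ does.

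**Limited foresight.** If groups may know shocks $j$ periods ahead, replace $\mathcal G_k$ by $\mathcal G_{k-j}$ for $k<L$, with trivial $\sigma$-fields at negative dates. Theorems 1 and 2 apply as stated. When $j\ge L$, the half-widths become $\sqrt{V_L\operatorname{Var}(w)}$ and $\sqrt{V_L}\,I(p)/p$. These are the static Cauchy–Schwarz and trimming bounds.

**Unequal volatility.** If switchers' shocks are $\kappa$ times as large as stayers', all the sets above are dilated by $\kappa$ around $\beta$.

## 4 Current practice

**What placebos can detect.** Suppose that, given the baseline treatment, $F_g$ is independent of $(X,U)$. Let $\bar X$ be stayers' mean of $X$. The estimator of dCDH, restricted to switchers in $A$, converges to $E[Y_\ell|A]-m_\ell(\bar X)$. By (1), this limit equals

$$\theta_\ell+\big(m_\ell(E[X|A])-m_\ell(\bar X)\big)+a'\mu .$$

The second term is a combination of differences in pre-switch outcomes, which placebos can reveal. The third cannot be revealed. Under Assumption 2, for any distribution of the data, it may take any value in $[-H(a,R),H(a,R)]$.

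**Dropping crossing groups can reverse the sign.** Let the status-quo outcome be a random walk with standard normal increments. All groups start with dose 1, and each additional unit of the current dose raises the outcome by $c>0$. At $F$, a lottery moves half of the groups to dose 2. One period later, a switcher keeps dose 2 if $Y_1<c$, and otherwise moves to dose 0: aid is withdrawn from the groups doing well.

The effect among non-crossing switchers at $\ell=2$ is $c$. Their estimator converges to

$$c+E[\varepsilon_1+\varepsilon_2\,|\,\varepsilon_1<0]=c-\sqrt{2/\pi},$$

which is negative if $c<0.79$. All placebos converge to zero, because paths are independent of pre-switch outcomes. This does not contradict dCDH, whose assumption excludes this reaction rule. Here $B=Q=\sqrt{2/\pi}$, so the true effect is the upper end of the identified set.

## 5 Application to long horizons

Consider a path-specific effect with $L=\ell\ge2$, Gaussian shocks and the treatment history. Let $B_\ell$ be the sharp half-width. Suppose that $\underline r\le r_k\le\bar r$ for all $k$, with $0<\underline r\le\bar r<1$. Below, $\asymp$ means equality up to factors depending only on $\underline r$ and $\bar r$.

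**Proposition 2**

1. *If $a_k=\psi_{\ell-k}$ and $|\psi_1|\ge|\psi_2|\ge\dots$, then $B_\ell\asymp\sum_{i=1}^{\ell-1}|\psi_i|$.*
2. *Suppose that stayers' outcome is the sum of a group effect, a period effect and i.i.d. $\mathcal N(0,\sigma^2)$ noise, and that $X$ contains all pre-switch changes and no level. Then*
$$B_\ell\asymp\frac{\sigma(\ell-1)}{\sqrt{(F-1)(F+\ell-2)}} .$$

**Interpretation.** The share of switchers on the path vanishes exponentially, and the static trimming bound grows at least like $\sqrt\ell$. Yet if the status-quo outcome is a stationary AR(1) whose last level is in $X$, Point 1 shows that the sharp half-width is bounded uniformly in $\ell$. With a random walk, it grows linearly. Point 2 shows that with group effects, it stays bounded if and only if the horizon is at most proportional to the length of the pre-period.

**A numerical example.** Take an AR(1) with coefficient $0.5$ and unit innovations, and let $\ell=5$. All switchers start on the path, and 10% of those remaining leave it at each period. The formulas above give the following half-widths.

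| | Ignoring timing | Using timing |
|---|---|---|
| Equal volatility | 0.84 | 0.35 |
| Gaussian shocks | 0.65 | between 0.17 and 0.23 |

## Appendix: proofs

Any joint distribution of $(O,\varepsilon)$ with the observed marginal for $O$ is compatible with Assumption 1. Indeed, define the status-quo outcomes from $F$ onwards by (1), and set all other potential outcomes equal to the observed outcome of the same period. Proving sharpness thus amounts to constructing such joint distributions.

### A.1 Proof of Lemma 1

The case $V_L=0$ is trivial. Otherwise, $\check R$ is piecewise linear, nonnegative and zero at $V_L$, hence nonincreasing. Let $0=v_0<\dots<v_J=V_L$ be its endpoints and kinks. Let $k_j$ be the largest $k$ such that $V_k=v_j$, so that $\check R(v_j)=R_{k_j}$. Write the slope on $(v_{j-1},v_j)$ as $-s_j^2$, with $s_1>\dots>s_J\ge0$.

Let $\mu_k^*=a_ks_j$ for $k_{j-1}<k\le k_j$, and $\mu^*_k=0$ for $k\le k_0$. Then $\sum_{i>k}\mu_i^{*2}=\check R(V_k)\le R_k$. Moreover, $a'\mu^*=\sum_js_j(v_j-v_{j-1})$, which is the integral in the statement.

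Conversely, take $\mu\in\mathcal E(R)$, and let $T_j=\sum_{k>k_j}\mu_k^2\le\check R(v_j)$. If $s_J=0$, then $T_{J-1}=0$, and we omit the last block below. Using $2a_k\mu_k\le s_ja_k^2+\mu_k^2/s_j$ and summing by parts,

$$2a'\mu\le\sum_js_j(v_j-v_{j-1})+\sum_jT_{j-1}\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big),\qquad \frac1{s_0}:=0. \tag{2}$$

The right-hand side increases with each $T_{j-1}$. At $\mu^*$, each $T_{j-1}$ is maximal and (2) is an equality. ∎

### A.2 Proof of Theorem 1

**Validity.** For $j>k$, $\mu_j=E[(w-E[w|\mathcal G_k])\varepsilon_j]$. As the $\varepsilon_j$ are orthonormal, Bessel's inequality gives $\sum_{j>k}\mu_j^2\le R_k$.

**Sharpness.** Let $\xi$ be uniform on $[0,1)$ and independent of $O$. For $t\in[0,L]$, $\lfloor t+\xi\rfloor$ is a stopping time of the filtration $(\sigma(\xi)\vee\mathcal G_k)_k$. Let $\mathcal K_t$ be the associated $\sigma$-field. It increases with $t$ and contains $\mathcal G_k$ when $t\ge k$. On $\{\lfloor t+\xi\rfloor=j\}$, $E[w|\mathcal K_t]=E[w|\mathcal G_j]$. Therefore, $R(t)=E[\operatorname{Var}(w|\mathcal K_t)]$ is the linear interpolation of $(R_k)_k$.

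Take $\mu\in\mathcal E(R)$. Let $T_k=\sum_{j>k}\mu_j^2$ and $t_k=\max\{t\le L:R(t)\ge T_k\}$. The $t_k$ are nondecreasing, $t_k\ge k$ and $R(t_k)=T_k$. Let

$$\Delta_k=E[w|\mathcal K_{t_k}]-E[w|\mathcal K_{t_{k-1}}].$$

Then $E[w\Delta_k]=E[\Delta_k^2]=T_{k-1}-T_k=\mu_k^2$.

Let $\eta_1,\dots,\eta_L$ be i.i.d. standard normal and independent of $(O,\xi)$. Set $\varepsilon_k=\Delta_k/\mu_k$ if $\mu_k\ne0$, and $\varepsilon_k=\eta_k$ otherwise. The $\varepsilon_k$ are martingale differences with unit variance for the filtration $\mathcal K_{t_k}\vee\sigma(\eta_1,\dots,\eta_k)$, which contains $\mathcal G_k$. Hence Assumption 2 and its strengthening hold, and $E[w\varepsilon]=\mu$. ∎

### A.3 An isoperimetric lemma

Let $Z\sim\mathcal N(0,1)$. Bobkov (1997) proves that every locally Lipschitz $f:\mathbb R\to[0,1]$ satisfies

$$I(E[f(Z)])\le E\sqrt{I(f(Z))^2+f'(Z)^2}. \tag{3}$$

For $\alpha>0$, let $\mathsf P_\alpha f(y)=E[f(y+\alpha Z)]$. If $f$ is bounded, this function is smooth and

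$$(\mathsf P_\alpha f)'(y)=E[f(y+\alpha Z)Z]/\alpha. \tag{4}$$

For $x,z\ge0$ and $u\in[0,1]$, let $\Psi_x(u,z)=\sqrt{I(u)^2+x^2z^2}-xz$. This function is continuous, and $0\le\Psi_x\le I(1/2)$.

**Lemma 2** *Let $f:\mathbb R\to[0,1]$ be nondecreasing, with almost-everywhere derivative $f'$. Let $x\ge0$, $\alpha>0$ and $\bar x=\sqrt{x^2+\alpha^2}$. Then, at every point,*

$$\Psi_x\big(\mathsf P_\alpha f,(\mathsf P_\alpha f)'\big)\le\mathsf P_\alpha\big[\Psi_{\bar x}(f,f')\big]+(\bar x-x)(\mathsf P_\alpha f)'.$$

*Proof.* Suppose first that $f$ is Lipschitz, so that $(\mathsf P_\alpha f)'=\mathsf P_\alpha f'$. Applying (3) to $z\mapsto f(y+\alpha z)$ gives $I(\mathsf P_\alpha f)\le\mathsf P_\alpha\sqrt{I(f)^2+\alpha^2f'^2}$. By convexity of the Euclidean norm,

$$\sqrt{I(\mathsf P_\alpha f)^2+x^2(\mathsf P_\alpha f')^2}\le\mathsf P_\alpha\sqrt{I(f)^2+\bar x^2f'^2}=\mathsf P_\alpha[\Psi_{\bar x}(f,f')]+\bar x\,\mathsf P_\alpha f'.$$

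Subtracting $x\,\mathsf P_\alpha f'$ gives the claim.

In general, apply this to $f_n(y)=n\int_y^{y+1/n}f$, which is nondecreasing and Lipschitz. Almost everywhere, $f_n\to f$ and $f_n'(y)=n(f(y+1/n)-f(y))\to f'(y)$. Every term converges, by (4) and dominated convergence. ∎

### A.4 Proof of Theorem 2

Call a joint distribution of $(O,\varepsilon)$ *admissible* if it has the observed marginal for $O$ and satisfies Assumption 3 with Gaussian shocks. Changing the sign of a shock preserves admissibility, so we may take $a_k\ge0$. Let $x_k=\sqrt{V_k}$ and $M_k=\sum_{j\le k}a_j\varepsilon_j$.

**Step 1: compactness.** The couplings of the distribution of $O$ with the standard Gaussian on $\mathbb R^L$ form a weakly compact set. On that set, $E[g(O)h(\varepsilon)]$ is continuous for all square-integrable $g$ and $h$. To see this, approximate $g$ and $h$ in $L^2$ by bounded continuous functions; the error is uniform because the marginals are fixed.

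A coupling is admissible if and only if

$$E\big[g(O)\,h(\varepsilon_1,\dots,\varepsilon_{k-1})\,\big(\chi(\varepsilon_k)-E[\chi(Z)]\big)\big]=0 \tag{5}$$

for all $k$ and all bounded $g,h,\chi$ such that $g(O)$ is $\mathcal G_{k-1}$-measurable. These constraints are linear and closed, and the independent coupling satisfies them. The identified set $\mathcal M$ of $\mu$ is therefore nonempty, compact, convex and symmetric. Hence $a'\mu$ ranges over an interval $[-B,B]$, and $B$ is Lipschitz in $a$.

**Step 2: $B\le H(a,\gamma^2)$.** Fix $k<L$ and a unit vector $(u_j)_{j>k}$. By Assumption 3, $\zeta=\sum_{j>k}u_j\varepsilon_j$ is standard normal and independent of $\mathcal G_k$. As $1_A\zeta\le t1_A+(\zeta-t)^+$ for all $t$,

$$E[1_A\zeta|\mathcal G_k]\le\inf_t\big\{t\pi_k+E(Z-t)^+\big\}=I(\pi_k).$$

Taking expectations and maximizing over $u$ gives $\sum_{j>k}\mu_j^2\le\gamma_k^2$. Thus $\mathcal M\subset\mathcal E(\gamma^2)$.

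**Step 3: $H(a,\gamma^2)\le2Q$.** Take $\mu\in\mathcal E(\gamma^2)$, and let $y_k=(\sum_{j>k}\mu_j^2)^{1/2}\le\gamma_k$. We have $a_k^2\mu_k^2=(x_k^2-x_{k-1}^2)(y_{k-1}^2-y_k^2)$. By the inequality of arithmetic and geometric means,

$$2|a_k\mu_k|\le(x_k-x_{k-1})(y_{k-1}+y_k)+(x_k+x_{k-1})(y_{k-1}-y_k).$$

The two terms on the right differ by $2(x_ky_k-x_{k-1}y_{k-1})$. This sums to zero over $k$, because $x_0=y_L=0$. Hence

$$a'\mu\le\sum_k(x_k-x_{k-1})(y_{k-1}+y_k)\le2Q.$$

Steps 4 to 6 prove that $B\ge Q$. Let $b(x)$ be the maximum of $E[1_AM_L]$ over admissible distributions. We must show that

$$b(x)\ge\sum_{k=1}^L(x_k-x_{k-1})E[I(\pi_{k-1})]. \tag{6}$$

**Step 4: reduction to finite histories.** By discretizing the generating vectors, choose finite $\sigma$-fields $\mathcal G_k^N$, increasing in $k$ and $N$, that generate $\mathcal G_k$ as $N\to\infty$ and satisfy $A\in\mathcal G_L^N$. By concavity of $I$, replacing $\mathcal G$ by $\mathcal G^N$ can only increase the right-hand side of (6).

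Suppose that (6) holds for each $\mathcal G^N$. Then there are couplings, admissible for $\mathcal G^N$, under which $E[1_AM_L]\ge pQ$. By Step 1, they have a limit point, which satisfies the same inequality. That limit satisfies (5) whenever $g(O)$ is $\mathcal G^N_{k-1}$-measurable for some $N$. By $L^2$ approximation, it is admissible for $\mathcal G$. So we may assume that all the $\mathcal G_k$ are finite.

**Step 5: an inequality at the optimum.** Suppose that $\mathcal G_0$ is trivial and all $a_k>0$. We show that any maximizer satisfies

$$\sum_{k=1}^L\frac{x_k-x_{k-1}}{a_k}\,E[1_A\varepsilon_k]\ \ge\ I(p). \tag{7}$$

*Removing the constraint on the distribution of paths.* The non-null atoms of $\mathcal G_0,\dots,\mathcal G_L$ are the nodes of a tree. Let $v_k$ be the node reached at depth $k$. A *policy* is a joint distribution of a path in the tree and of $\varepsilon$, such that each $\varepsilon_k$ is standard normal and independent of

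$$\mathcal H_{k-1}=\sigma(v_{k-1},\varepsilon_1,\dots,\varepsilon_{k-1}).$$

Admissible distributions induce policies whose leaf $v_L$ has the observed distribution $q^*$. Conversely, such a policy extends to an admissible distribution, by drawing $O$ given $v_L$ independently of $\varepsilon$.

Let $\Gamma(q)$ be the supremum of $E[1_AM_L]$ over policies with leaf distribution $q$. Mixtures of policies are policies, so $\Gamma$ is finite and concave on the simplex. As $q^*$ is in the relative interior, $\Gamma$ has a supergradient $-c$ there. Our maximizer therefore maximizes $E[1_AM_L+c(v_L)]$ over all policies.

*Backward induction.* For a leaf $v$, let $W_v(y)=1_A(v)y+c(v)$. For a node $v$ of depth $k-1$, let

$$\overline W_v=\max_{u\text{ child of }v}W_u,\qquad W_v=\mathsf P_{a_k}\overline W_v .$$

These functions are convex, with slopes in $[0,1]$, and each $W_v$ is smooth. Under any policy,

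$$E[W_{v_k}(M_k)]\le E[\overline W_{v_{k-1}}(M_k)]=E[W_{v_{k-1}}(M_{k-1})].$$

Always moving to a maximizing child gives equality for all $k$. Hence our maximizer satisfies

$$W_{v_k}(M_k)=\overline W_{v_{k-1}}(M_k)\quad\text{a.s., for all }k. \tag{8}$$

*Differentiating.* Let $f_v=W_v'$, and let $\bar f_v$ be the right derivative of $\overline W_v$. Then $\bar f_v$ is nondecreasing with values in $[0,1]$, and $f_v=\mathsf P_{a_k}\bar f_v$ at depth $k-1$.

Two almost-everywhere differentiable functions that agree on a set have the same derivative almost everywhere on that set, since only countably many of its points are isolated. Applying this twice, $\bar f_v=f_u$ and $\bar f_v'=f_u'$ almost everywhere on $\{W_u=\overline W_v\}$. Since $M_k$ has a density, (8) yields

$$f_{v_k}(M_k)=\bar f_{v_{k-1}}(M_k),\qquad f'_{v_k}(M_k)=\bar f'_{v_{k-1}}(M_k)\quad\text{a.s.} \tag{9}$$

By the first equality, $f_{v_k}(M_k)$ is an $(\mathcal H_k)$-martingale. It ends at $1_A$, so it starts at $p$. Using (4),

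$$E[1_A\varepsilon_k]=E[\bar f_{v_{k-1}}(M_{k-1}+a_k\varepsilon_k)\varepsilon_k]=a_k\,E[f'_{v_{k-1}}(M_{k-1})]. \tag{10}$$

*Telescoping.* Let $K_k=E[\Psi_{x_k}(f_{v_k}(M_k),f'_{v_k}(M_k))]$. Then $K_0=I(p)$, because $x_0=0$. Also $K_L=0$, because at a leaf $f_v$ is constant and equal to 0 or 1.

Apply Lemma 2 to $\bar f_{v_{k-1}}$ at the point $M_{k-1}$, with $x=x_{k-1}$ and $\alpha=a_k$, so that $\bar x=x_k$. Taking expectations and using (9) and (10),

$$K_{k-1}\le K_k+\frac{x_k-x_{k-1}}{a_k}E[1_A\varepsilon_k].$$

Summing over $k$ proves (7).

**Step 6: proof of (6).** We use induction on $L$, the case $L=0$ being trivial. Admissible distributions can be chosen separately on each atom of $\mathcal G_0$, so we may assume that $\mathcal G_0$ is trivial. By continuity, we may also assume that $0<x_1<\dots<x_L$.

For $t\in[0,x_1]$, let $x_0(t)=0$ and $x_k(t)=x_k-x_1+t$ for $k\ge1$. Let $a_k(t)=(x_k(t)^2-x_{k-1}(t)^2)^{1/2}$. Then $a_1(t)=t$, and $a_k(t)$ is bounded away from zero for $k\ge2$. So $a(\cdot)$ is continuously differentiable, and for $t>0$,

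$$\frac{da_k(t)}{dt}=\frac{x_k(t)-x_{k-1}(t)}{a_k(t)} .$$

The function $\varphi(t)=b(x(t))$ is Lipschitz. Let $t\in(0,x_1)$ be a point where it is differentiable, and fix a maximizer at $t$. Under that distribution, $\varphi(s)\ge\sum_ka_k(s)E[1_A\varepsilon_k]$ for all $s$, with equality at $s=t$. Both sides thus have the same derivative at $t$, and (7) gives $\varphi'(t)\ge I(p)$. Integrating,

$$b(x)\ge x_1I(p)+b(x(0)).$$

At $t=0$, the first shock has coefficient zero. Take it independent of everything else, and apply the induction hypothesis to $\mathcal G_1\subset\dots\subset\mathcal G_L$. This gives

$$b(x(0))\ge\sum_{k\ge2}(x_k-x_{k-1})E[I(\pi_{k-1})].$$

This proves (6), and Point 1.

**Step 7: Points 2 and 3.** $\mathcal M$ and $\mathcal E(\gamma^2)$ are compact and convex, with support functions $B$ and $H$. Point 1 gives $H/2\le B\le H$ for all $a$, which is Point 2.

If only $a_k$ is nonzero, then $H=a_k\gamma_{k-1}=Q$, so $B=Q$.

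Next, let $(Z_t)$ be a Brownian motion and $0=s_0\le\dots\le s_{L-1}=s_L=1$. Let $\mathcal G_k=\sigma(Z_{s_0},\dots,Z_{s_k})$ and $A=\{Z_1>0\}$. This is the full history when $X$ is empty, $Y_k=Z_{s_k}$, and switchers share one path until their last treatment, which depends on the sign of $Y_{L-1}$. With $\kappa=\sqrt{2/\pi}$, a Gaussian integral gives $\gamma_k=\kappa\sqrt{1-s_k}$.

Given $\mu\in\mathcal E(\gamma^2)$, let $t_k=1-\kappa^{-2}\sum_{j>k}\mu_j^2\ge s_k$. Set $\varepsilon_k=\kappa(Z_{t_k}-Z_{t_{k-1}})/\mu_k$ if $\mu_k\ne0$, and use an independent standard normal otherwise. This distribution is admissible. As $E[wZ_t]=\kappa t$ for $t\le 1$, we get $E[w\varepsilon]=\mu$. So $B=H(a,\gamma^2)$ for all $a$.

Finally, take $\lambda>1$, $x_k=\lambda^k$ for $k\ge1$, and $\gamma_k=\kappa\lambda^{-k}$ for $k\le L-2$. Then $Q=\kappa[\lambda+(L-2)(\lambda-1)]$. The feasible choice $\mu_k=(\gamma_{k-1}^2-\gamma_k^2)^{1/2}$ gives

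$$B\ge\kappa(L-3)(\lambda^2-1)/\lambda.$$

Letting $L\to\infty$ and then $\lambda\to1$ shows that $B/Q$ approaches 2. ∎

### A.5 Proof of Theorem 3

Let $M_k=\sum_{j\le k}a_j\varepsilon_j$, and let $q_k$ be the distribution obtained after $k$ rounds of trimming. As $A\in\mathcal G_{L-1}$, $a'\mu=E[M_{L-1}|A_{L-1}]$.

**Validity.** We show by induction that $q_k$ stochastically dominates the distribution of $M_k$ given $A_k$. This is clear for $k=0$. Let $\bar q_k$ be the convolution of $q_{k-1}$ with the distribution of $a_k\varepsilon_k$. As $\varepsilon_k$ is independent of $(1_{A_{k-1}},M_{k-1})$, the induction hypothesis gives $P(M_k>y|A_{k-1})\le\bar q_k((y,\infty))$. Therefore,

$$P(M_k>y|A_k)\le\min\{1,\ \bar q_k((y,\infty))/r_k\}=q_k((y,\infty)).$$

Hence $a'\mu\le B^+(a)$.

**Sharpness.** Draw $D_1$ from its observed distribution, and independent shocks $\varepsilon_k\sim\nu_k$. Then generate $D_2,\dots,D_L$ in turn, with fresh randomization at each step:

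- On $A_{k-1}$, keep on the path the fraction $r_k$ of groups with the highest $M_k$, breaking ties by lottery. For the others, draw $D_{k+1}$ from its observed distribution given $A_{k-1}\setminus A_k$.
- Outside $A_{k-1}$, draw $D_{k+1}$ from its observed distribution given $D_1,\dots,D_k$.

Finally, draw $(X,Y)$ from its observed distribution given $D$. Then $O$ has the observed distribution, Assumption 3 holds, and $M_k$ has distribution $q_k$ given $A_k$. So $B^+(a)$ is attained. Replacing $a$ by $-a$ gives the other endpoint, and mixtures give the values in between. ∎

### A.6 Proof of Proposition 1

As $R_n=0$, only $a_1,\dots,a_n$ matter. The sample analogue of $R_n$ is also zero almost surely. Near the true values,

$$H=\min_{s_1\ge\dots\ge s_n>0}\ \frac12\sum_{k=1}^n\Big(s_ka_k^2+\frac{R_{k-1}-R_k}{s_k}\Big).$$

Indeed, the argument for (2), with blocks of size one, shows that each $s$ gives an upper bound. The square roots of the absolute slopes of $\check R$ give equality.

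The objective is strictly convex in $s$. It diverges when a coordinate tends to zero or infinity, locally uniformly in $(a,R)$. The minimizer is thus unique, and by Danskin's theorem $H$ is continuously differentiable.

Moreover, $\beta_\ell$, $a$ and $R$ are smooth functions of finitely many means of square-integrable variables. For $\gamma$, note that histories with $\pi_k\in\{0,1\}$ contribute zero both in the population and in the sample, and that $I$ is smooth on $(0,1)$. The delta method concludes. ∎

### A.7 Proof of Proposition 2

Let $n=\ell-1$. For $k\le n$, $\gamma_k=I(u)/u$ with $u=P(A|A_k)\in[\underline r^{\,n-k},\bar r^{\,n-k}]$. As $I(u)\sim u\sqrt{2\log(1/u)}$ when $u\to0$, we have $I(u)/u\asymp\sqrt{\log(1/u)}$ on $(0,\bar r]$. Hence $\gamma_k\asymp\sqrt{n-k}$. Let $R_k^\circ=(n-k)^+$. By Theorem 2,

$$B_\ell\asymp H(a,R^\circ)\asymp\sum_{k=1}^n\left(\sqrt{V_k}-\sqrt{V_{k-1}}\right)\sqrt{\ell-k}. \tag{11}$$

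**Point 1.** The $|a_k|$ are nondecreasing for $k\le n$. Those equal to zero come first and play no role. For the others, the slopes $-1/a_k^2$ between consecutive points $(V_k,R_k^\circ)$ are nondecreasing, so the points lie on their convex minorant. Lemma 1 gives $H(a,R^\circ)=\sum_{k\le n}|a_k|$.

**Point 2.** For $k\le n$, given all changes up to event time $k$, the forecast error of $U_\ell$ is the noise at event time $\ell$ minus the average of the first $F-1+k$ noises. Its variance is $\sigma^2(1+1/(F-1+k))$. Hence

$$V_k=\frac{\sigma^2k}{(F-1)(F-1+k)} .$$

The sum in (11) is at most $\sqrt{nV_n}$. As $V_{\lceil n/2\rceil}\ge V_n/2$, its first $\lceil n/2\rceil$ terms add up to at least $\sqrt{nV_n}/2$. ∎
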